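# Exact solution of standard quadratic optimization problems with i.i.d. entries in expected $O(n^2)$ time

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimizing a quadratic form over the standard simplex is NP-hard. Random instances are known to have sparse solutions under various distributional assumptions, but sparsity alone neither locates a solution nor certifies it. We give a deterministic algorithm that solves every instance exactly. When the upper triangular entries of the $n\times n$ data matrix are independent and identically distributed (i.i.d.), it uses an expected $O(n^2)$ arithmetic operations, which is linear in the size of the input. The distribution is arbitrary and may depend on $n$. In fact, it suffices that the ranking of the entries be uniformly random. The running time exceeds $Cn^2y$ with probability at most $y^{-c\log\log y}$. Under the exponential time hypothesis, no deterministic algorithm improves the order of this exponent for all distributions. We also show that a form of any fixed degree, given by a symmetric tensor with i.i.d. rational entries, can be minimized exactly over the simplex in polynomial time with high probability.

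**Keywords** Quadratic optimization · Polynomial optimization · Average-case complexity · Exact algorithms · Probability analysis

**Mathematics Subject Classification** 90C20 · 90C26 · 68Q25 · 60C05

## 1 Introduction

We study the standard quadratic optimization problem (StQP)

$$\begin{aligned}\min\quad & x^TQx\\ \text{s.t.}\quad & \mathbf 1^Tx=1,\quad x\ge 0,\end{aligned}\tag{1}$$

where $Q$ is a real symmetric matrix of order $n\ge2$ and $\mathbf 1$ is the vector of ones [4]. The problem includes the maximum clique problem [17] and the recognition of copositive matrices, and is therefore NP-hard.

Chen, Peng and Zhang [8] began the probabilistic study of its global solutions. Their first motivation was the knapsack problem, which can be solved in expected polynomial time on random data [2], and they asked whether hard continuous problems admit results of this kind. What they proved is sparsity. Suppose the entries are independent and continuously distributed, with distribution function $G$ on the diagonal and $F$ above it. If $G$ is concave on its support and $G\ge\alpha F$ for some $\alpha>0$, then the optimal support has bounded size in probability. Chen and Peng [7] and Chen and Pittel [9] proved sparsity for further distributions. Supports of local optima had been studied by Kingman [16]; see also Pittel [18].

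These results leave the algorithmic question open. Searching all supports of size $k$ costs about $n^k$ operations, which an exponential tail bound in $k$ cannot offset. The search also gives no proof that a larger support would not be better. One can instead enumerate the faces on which the objective is strictly convex, an idea used by Scozzari and Tardella [19]. For continuous i.i.d. entries, a face with $k$ vertices is of this kind with probability at most $2^k/(k+1)!$ (see [7] and [9, Lemma 2.2]). This gives expected time $e^{O(\sqrt n)}$, the best bound valid for all continuous distributions that we can extract from earlier work.

The closest algorithmic result is due to Chen [6]. Let $m$ be the least diagonal entry, and consider the graph of pairs $ij$ with $Q_{ij}<m$. For independent, absolutely continuous entries with $n^5E[F(m)^4]\to0$, Chen shows that with high probability all components of this graph have at most four vertices. On that event (1) is solved in $O(n^2)$ time. This covers the Gaussian orthogonal ensemble, but excludes the basic case $F=G$. There $n^5E[F(m)^4]\sim24n$, and the graph has a giant component with probability tending to $1/e$.

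We answer the question of [8] for the StQP with three results.

1. One deterministic algorithm solves every instance of (1), and takes expected time $O(n^2)$ for i.i.d. entries with any distribution (Theorem 4.1). Time is measured in arithmetic operations and comparisons, and its $r$th moment is $O(n^{2r})$ for every fixed $r$. The bounds hold even if only the ranking of the entries is random and an adversary chooses the values after seeing it. They also hold for symmetrized i.i.d. matrices, and for any fixed $F,G$ with $G\ge\alpha F$ and $F$ nondegenerate.

2. For i.i.d. entries the running time exceeds $Cn^2y$ with probability at most $y^{-c\log\log y}$, uniformly over distributions. Under the exponential time hypothesis, this uniform bound is optimal for deterministic algorithms up to the value of $c$ (Theorem 4.3).

3. For each fixed degree, a form whose symmetric coefficient tensor has rational entries in uniformly random order can be minimized exactly over the simplex in polynomial time with high probability (Theorem 5.1). For worst-case data, polynomial time approximation schemes are known [5,10].

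The proofs rest on one observation. At an optimal solution, the large entries of a row must be balanced by its few small entries. If we draw the support in random order, using the optimal solution as sampling weights, then a typical row shows a small entry before it shows many large ones. In a random matrix this forces the support to be generated by a small core, and the algorithm can check the property of the matrix that forces it. Sampling from an optimal solution is familiar from the analysis of approximation schemes (see [11], which builds on an argument of Nesterov). Here it serves to identify the exact support.

Section 2 describes the random models and proves a moment bound. Section 3 gives a deterministic description of optimal supports. Section 4 presents and analyzes the algorithm, Sect. 5 treats higher degrees, and Sect. 6 concludes. The lower bound is proved in the Appendix.

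We write $[n]=\{1,\dots,n\}$ and $x(A)=\sum_{i\in A}x_i$. Throughout, $x^*$ is a global solution with the fewest positive components, $S$ is its support, and $\lambda$ is the optimal value. A *pair* consists of two distinct indices. Logarithms are natural unless a base is shown, and the positive constants $c,C$ may change from line to line.

## 2 Some probability estimates

Call a set $A\subseteq[n]$ *convex* if $y^TQy>0$ for every nonzero $y$ supported on $A$ with $\mathbf 1^Ty=0$. Sets with at most one element are convex, and so are subsets of convex sets. Taking for $y$ a difference of two unit vectors shows that every pair in a convex set satisfies

$$Q_{ij}<\max(Q_{ii},Q_{jj}).\tag{2}$$

Let $U_{ij}=U_{ji}$, $i\le j$, be independent and uniform on $(0,1)$, and put $U_A=(U_{ij})_{i,j\in A}$. We consider three models.

- **(M1) Random order.** $Q$ is any random symmetric matrix such that $U_{ij}\le U_{kl}$ implies $Q_{ij}\le Q_{kl}$, for all $i,j,k,l$.
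- **(M2) Symmetrization.** $Q=(R+R^T)/2$, where the $n^2$ entries of $R$ are i.i.d. Their law is arbitrary and may depend on $n$.
- **(M3) Two distributions.** The entries $Q_{ij}$, $i\le j$, are independent, with distribution function $G$ on the diagonal and $F$ off it. Here $F$ and $G$ do not depend on $n$, $F$ is not a point mass, and $G\ge\alpha F$ for some $\alpha\in(0,1]$.

Model (M1) contains every i.i.d. model, by taking $Q_{ij}=F^{-1}(U_{ij})$ with $F^{-1}(u)=\inf\{v:F(v)\ge u\}$. It allows ties. In (M2) the entries $Q_{ij}$, $i\le j$, are again independent, with a diagonal law $G$ and an off-diagonal law $F$. We may therefore realize (M2) and (M3) by setting $Q_{ii}=G^{-1}(U_{ii})$ and $Q_{ij}=F^{-1}(U_{ij})$ for $i\ne j$.

Our analysis uses only the following properties.

**Assumption 2.1** There are $\alpha\in(0,1]$ and positive numbers $q_0=1,q_1,q_2,\dots$ with $q_k^{1/k}\to0$, all independent of $n$, such that:

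(a) For pairs $ij$ and $kl$, $U_{ij}\le U_{kl}$ implies $Q_{ij}\le Q_{kl}$. For an index $i$ and a pair $kl$, $U_{ii}\le\alpha U_{kl}$ implies $Q_{ii}\le Q_{kl}$.

(b) There is a random family $\mathcal C$ of subsets of $[n]$ that contains all convex sets and is closed under taking subsets. For each $A$, the event $\{A\in\mathcal C\}$ is determined by $U_A$ and has probability at most $q_{|A|}$.

**Proposition 2.2** *Models (M1)–(M3) satisfy Assumption 2.1. In (M1) and (M2) one may take $\alpha=1/2$ and, with an absolute constant $C$,*

$$q_k=C^kk^{-k/8}\qquad(k\ge1).\tag{3}$$

*Proof* Part (a) is immediate in (M1). In (M2) we have $F\le2G$, because an average of two numbers is at least their minimum. In (M2) and (M3), therefore, $G(F^{-1}(u))\ge\alpha u$. Thus $v\le\alpha u$ implies $G^{-1}(v)\le F^{-1}(u)$, which gives (a).

For (b), in (M1) let $\mathcal C$ consist of the sets in which every pair satisfies $U_{ij}<\max(U_{ii},U_{jj})$. It contains the convex sets by (2). In the other two models let $\mathcal C$ be the family of convex sets.

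To bound the probability in (M2), write $R_{ij}=G^{-1}(V_{ij})$ with $n^2$ independent uniform variables $V_{ij}$. Then (2) forces $\min(V_{ij},V_{ji})<\max(V_{ii},V_{jj})$. Let $|A|=k\ge2$ and $\delta=k^{-1/4}$. In either (M1) or (M2), the probability that at least $k/2$ of the diagonal uniform variables on $A$ exceed $1-\delta$ is at most $2^k\delta^{k/2}$. Otherwise at least $k/2$ of them are at most $1-\delta$. Given the diagonal, each pair of these indices violates the required inequality independently, with probability at least $\delta^2$. Hence

$$P(A\in\mathcal C)\le2^kk^{-k/8}+\exp\big(-\sqrt k\,(k-2)/8\big),$$

which gives (3).

In (M3) let $q_k$ be the probability that a given $k$-set is convex, increased by $k^{-k}$ for $k\ge1$ to make it positive. Choose $u<v$ such that $P(Q_{12}\le u)$ and $P(Q_{12}\ge v)$ are positive. Given $\varepsilon>0$, choose $z$ with $1-G(z)\le\varepsilon$ and a positive integer $b$ with $b(v-u)\ge z-u$.

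Take $2b$ indices with diagonal entries at most $z$ and split them into two halves. With a fixed probability $\eta>0$, all off-diagonal entries within the halves are at most $u$ and all entries between them are at least $v$. The vector $y$ equal to $1$ on one half and $-1$ on the other then has

$$y^TQy\le2bz+2b(b-1)u-2b^2v\le0.$$

Among at least $k/2$ indices, take a maximal family of $2b$-sets no two of which share a pair. By Turán's theorem it has at least $ck^2$ members for large $k$, with $c=c(b)$. So a $k$-set is convex with probability at most $2^k\varepsilon^{k/2}+(1-\eta)^{ck^2}$. It follows that $\limsup q_k^{1/k}\le2\sqrt\varepsilon$, and $\varepsilon$ is arbitrary. □

We next bound weighted counts of members of $\mathcal C$. For $s>0$ define

$$\Phi(z)=\sum_{k\ge0}\frac{q_kz^k}{k!},\qquad\psi(s)=\min_{r=1,2,\dots}\Big\{\frac sr+\log\Phi(5^rs)\Big\}.$$

**Lemma 2.3** *Let Assumption 2.1 hold, and let $w_1,\dots,w_n\in[0,4]$ be random. Suppose that for each $B\subseteq[n]$ there is a random variable $\xi_B\ge\prod_{j\in B}w_j$, independent of $U_B$, with $E\xi_B\le(s/n)^{|B|}$. Then $Z=\sum_{A\in\mathcal C}\prod_{j\in A}w_j$ satisfies*

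$$P\big(Z>e^{\psi(s)}\big)\le e^{-s}.\tag{4}$$

*Moreover, $\psi(s)=o(s)$ as $s\to\infty$, and $\psi(s)=O(s/\log s)$ under (3).*

*Proof* Expand $Z^r$ as a sum over $(A_1,\dots,A_r)\in\mathcal C^r$. The sets $B_i=A_i\setminus(A_1\cup\dots\cup A_{i-1})$ are disjoint members of $\mathcal C$. Let $B$ be their union. Given the $B_i$, the tuple is determined by deciding, for each $j\in B_i$, which later sets contain $j$. The total weight of these tuples is at most

$$\prod_{j\in B}w_j(1+w_j)^{r-1}\le5^{r|B|}\xi_B.$$

For fixed disjoint sets, the events $\{B_i\in\mathcal C\}$ are independent of each other and are determined by $U_B$. Therefore

$$EZ^r\le\Big(\sum_k\binom nk\Big(\frac{5^rs}n\Big)^kq_k\Big)^r\le\Phi(5^rs)^r,$$

and Markov's inequality gives (4).

Since $q_k^{1/k}\to0$, we have $\log\Phi(z)=o(z)$. Hence $\limsup\psi(s)/s\le1/r$ for every $r$. Under (3),

$$\Phi(z)\le\sum_k\Big(\frac{(Cz)^{8k/9}}{k!}\Big)^{9/8}\le\exp\Big(\tfrac98(Cz)^{8/9}\Big).$$

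With $r=\lceil(\log s)/20\rceil$ this gives $\log\Phi(5^rs)=O(s^{0.97})$, and so $\psi(s)=O(s/\log s)$. □

## 3 Structure of the global solutions to StQPs

In this section $Q$ is a fixed symmetric matrix. Let $m=\min_iQ_{ii}$, and let $h$ be the lower median of the entries $Q_{ij}$, $i<j$. We suppose that

$$\text{at least two diagonal entries are at most }h,\tag{5}$$

so that $m\le h$. Define

$$g=\min\{Q_{kl}:k\ne l,\ Q_{kk}\le h,\ Q_{ll}\le h\},\qquad X=\{j:Q_{ij}<g\text{ for some }i\ne j\}.$$

A pair $ij$ is *low* if $Q_{ij}<m$ and *high* if $Q_{ij}\ge h$. For $j\in S$, let $L_j$ and $H_j$ be the sets of indices in $S$ that form a low pair and a high pair with $j$, respectively.

Part (I) below is standard, and part (II) is the argument of [8, Appendix B]. Part (III) is the balance property on which the algorithm is based.

**Proposition 3.1**

(I) *The set $S$ is convex, and $x^*$ is the unique minimizer of $x^TQx$ among vectors supported on $S$ with $\mathbf 1^Tx=1$. This part does not require (5).*

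(II) *The graph of low pairs on $S$ is connected.*

(III) *If $|S|\ge2$, then $x^*(L_j)>x^*(H_j)$ for every $j\in S\setminus X$.*

*Proof* Put $M=Q-\lambda\mathbf 1\mathbf 1^T$. The first-order conditions give $(Mx^*)_j=0$ for $j\in S$. If $y\ne0$ is supported on $S$ and $\mathbf 1^Ty=0$, the objective at $x^*+\theta y$ is therefore $\lambda+\theta^2y^TQy$. If $y^TQy\le0$, increasing $\theta$ until a component vanishes would give a sparser global solution. This proves (I).

Now let $|S|\ge2$. No vertex of the simplex is optimal, so $\lambda<m$. Suppose $S$ splits into two nonempty parts with no low pair between them, and write $x^*=u+v$ accordingly. Then $u^TMv>0$, while $u^TMu\ge0$ and $v^TMv\ge0$ by optimality. This contradicts $(x^*)^TMx^*=0$ and proves (II).

For (III), evaluate the objective at the midpoint of an edge $kl$ attaining $g$. This gives $\lambda\le(h+g)/2$, that is, $g-\lambda\ge-(h-\lambda)$. If $j\in S\setminus X$, then $M_{ij}\ge-(h-\lambda)$ on $L_j$ and $M_{ij}\ge h-\lambda$ on $H_j$. For all other $i\in S$, including $i=j$, we have $M_{ij}\ge m-\lambda>0$. Hence

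$$0=(Mx^*)_j>(h-\lambda)\big(x^*(H_j)-x^*(L_j)\big),$$

and $h-\lambda>0$. □

A set is *linked* if it can be built from a singleton by repeatedly adding an index that belongs to $X$ or forms a low pair with an index already present.

Fix a positive integer $t$ and put $\ell=\lceil\log_2(16t^3)\rceil$. A *hole* consists of two disjoint $t$-sets $I,J$ such that each index of $J$ forms fewer than $\ell$ high pairs with $I$. We call $t$ *admissible* if

(i) $|X|\le t^2$, and every index lies in at most $t^2$ low pairs;

(ii) no linked set of at most $10t$ indices contains a hole.

Let $\sigma$ be an ordering of a set $Y$, and let $N(\sigma)$ be the set of indices outside $Y$ that form a low pair with some index of $Y$. For $j\in N(\sigma)$, read $\sigma$ up to the first term that forms a low pair with $j$. Let $a_\sigma(j)$ be the number of earlier terms that form a high pair with $j$. Define

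$$\mathcal D_\sigma=\Big\{D\subseteq N(\sigma):\ D\text{ is convex},\ \sum_{j\in D}\big(a_\sigma(j)-2\big)\le20t\Big\}.\tag{6}$$

**Theorem 3.2** *Suppose that (5) holds and $t$ is admissible. Then $S=Y\cup B\cup D$, where $Y$ is a linked set of at most $10t$ indices, $B$ is a convex subset of $X$, and $D\in\mathcal D_\sigma$ for some ordering $\sigma$ of $Y$.*

*Proof* We may assume $|S|\ge2$. By Proposition 3.1(II), list $S$ as $j_1,j_2,\dots$ so that each index after the first forms a low pair with an earlier one. Let $S'$ consist of the first $\min(|S|,4t^3)$ indices of this list.

We also put a second, random order on $S$. Draw its elements one at a time without replacement, with probabilities proportional to $x_i^*$. We call this the *size-biased order*. For $j\in S\setminus X$, the set $L_j$ is nonempty by Proposition 3.1(III). Let the *parent* $\pi(j)$ be its first element in the size-biased order, and let $a(j)$ be the number of elements of $H_j$ drawn before $\pi(j)$.

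Until an element of $L_j$ has been drawn, a draw that falls in $L_j\cup H_j$ falls in $H_j$ with conditional probability at most $1/2$. Thus $P(a(j)\ge k)\le2^{-k}$ and $Ea(j)\le1$. By a union bound and Markov's inequality, with probability at least $1/4$ we have

$$a(j)<\ell\ \text{ for all }j\in S'\setminus X,\qquad\sum_{j\in S'\setminus X}a(j)\le2|S'\setminus X|.\tag{7}$$

Fix an order satisfying (7).

Start with $Y=\{j_1\}$ and scan $S'\setminus X$ in the order of the list $j_1,j_2,\dots$. Whenever the current index $j$ has a parent that no previously scanned index had, *record* $j$. Then add to $Y$, in turn, an earlier index $j'$ of the list that forms a low pair with $j$, the index $j$, and its parent $\pi(j)$. If $j=j_1$, only the parent is added. The index $j'$ belongs to $X$ or has its parent in $Y$ already, so $Y$ remains linked. Stop when the scan ends or $3t$ indices have been recorded. Then $Y\subseteq S$ and $|Y|\le1+9t\le10t$.

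Suppose $3t$ indices were recorded. Their parents are distinct. Let $I$ consist of the first $t$ of these parents in the size-biased order. Of the $2t$ recorded indices whose parents are not in $I$, at least $t$ lie outside $I$. Let $J$ consist of $t$ of them. For $j\in J$, all of $I$ precedes $\pi(j)$, so $j$ forms at most $a(j)<\ell$ high pairs with $I$. Thus $Y$ contains a hole, contrary to (ii).

Consequently the indices of $S'\setminus X$ have fewer than $3t$ distinct parents, all in $Y$. By (i), $|S'|<t^2+3t\cdot t^2\le4t^3$, and hence $S'=S$.

Let $\sigma$ be the size-biased order restricted to $Y$, and put $B=S\cap X$ and $D=S\setminus(X\cup Y)$. Both sets are convex. Each $j\in D$ has its parent in $Y$, so $j\in N(\sigma)$ and $a_\sigma(j)\le a(j)$. Finally, (7) gives

$$\sum_{j\in D}a_\sigma(j)\le2|S\setminus X|\le2|D|+20t,$$

so $D\in\mathcal D_\sigma$. □

## 4 An exact algorithm for random StQPs

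The algorithm uses no information about the distribution of $Q$.

**Algorithm A**

1. Compute $m$ and $h$. If (5) fails, go to Step 4. Otherwise compute $g$, $X$ and the adjacency lists of the graph of low pairs.
2. Test $t=1,2,\dots,\lfloor\sqrt n\rfloor$ for admissibility, checking (ii) only when (i) holds. Stop at the first admissible value. If there is none, go to Step 4.
3. List all unions $Y\cup B\cup D$ of the form given in Theorem 3.2, and go to Step 5.
4. List all convex sets.
5. For each nonempty convex set $A$ in the list, minimize $x^TQx$ over the vectors supported on $A$ with $\mathbf 1^Tx=1$. Return the best nonnegative minimizer and its value.

By Proposition 3.1(I) and Theorem 3.2, the list contains $S$, and the output is a global solution for every $Q$. Let $\operatorname{time}(Q)$ be the number of arithmetic operations and comparisons used by the following implementation.

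Step 1 takes $O(n^2)$ operations with linear-time selection [3]. Gaussian elimination tests whether $A$ is convex, and solves the linear system of Step 5, in $O(|A|^3)$ operations. Convex sets are closed under taking subsets, so depth-first search lists them with $O(n^4)$ operations per set.

When (i) holds, each step in building a linked set of size at most $10t$ offers at most $11t^3$ choices. Listing these sets and their orderings, and testing (ii), thus takes $n(2t)^{O(t)}$ operations.

Deleting an index with the largest $a_\sigma(j)$ from a nonempty member of $\mathcal D_\sigma$ leaves a member. Indeed, either the sum in (6) does not increase, or all its terms are negative. Hence $\mathcal D_\sigma$ can be listed by a depth-first search that adds indices in increasing order of $a_\sigma$, with ties broken by index. All sets involved have $O(t^3)$ elements. The cost is therefore $(2t)^{O(1)}$ per member of $\mathcal D_\sigma$, per convex subset of $X$, and per union processed in Step 5.

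Our main result is the following.

**Theorem 4.1** *Algorithm A solves every instance of (1). Under Assumption 2.1, and in particular in models (M1)–(M3), for every $r\ge1$,*

$$E\big[\operatorname{time}(Q)^r\big]\le C_rn^{2r},\tag{8}$$

*where $C_r$ depends only on $r$, $\alpha$ and $(q_k)$. In (M1) and (M2), $C_r$ depends only on $r$, and there are absolute constants $c,C>0$ such that*

$$P\big(\operatorname{time}(Q)>Cn^2y\big)\le y^{-c\log\log y}\qquad(n\ge2,\ y\ge3).\tag{9}$$

The proof uses one estimate, valid at every scale above $\log n$.

**Lemma 4.2** *Under Assumption 2.1 there are $K,C,c>0$, depending only on $\alpha$, such that for every positive integer $t$ with $s=t^2\ge K\log n$,*

$$P\Big(\operatorname{time}(Q)>Cn^2+n\,t^{Ct}e^{3\psi(s)}\Big)\le e^{-cs}.\tag{10}$$

*Proof* By the choice of $K$ we may assume that $t$ is large.

First let $s>n$. Lemma 2.3 with $w_j=\xi_B=1$ shows that, with probability at least $1-e^{-s}$, there are at most $e^{\psi(s)}$ convex sets. This bounds the number of choices of $B$ and of $D$ in Step 3, and the length of the list in Step 4. All parameters tried in Step 2 are below $t$, and $n^4<t^8$. So (10) follows.

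Now let $s\le n$, so that $n$ is large too. Put $p=s/(24n)$. Call a pair $ij$ *small* if $U_{ij}\le p$, *tiny* if $U_{ij}\le p/n$, and *large* if $U_{ij}\ge2/3$.

*Comparison with fixed thresholds.* Let $\mathcal E$ be the event that all of the following hold.

- The lower median of the $U_{ij}$, $i<j$, lies in $[1/3,2/3]$. This fails with probability at most $2e^{-cn^2}$.
- At least $\alpha n/6$ indices have $U_{ii}\le\alpha/3$, and some pair of them is tiny. This fails with probability at most $e^{-\alpha n/24}+\exp\big(-\frac pn\binom{\lceil\alpha n/6\rceil}2\big)$.
- Some index has $U_{ii}\le\alpha p$. This fails with probability at most $e^{-\alpha s/24}$.
- Every index lies in at most $s$ small pairs, and there are at most $s/2$ tiny pairs. This fails with probability at most $n(e/24)^s+(e/24)^{s/2}$.

These are standard binomial bounds, and they give $P(\mathcal E^c)\le Cne^{-cs}$.

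On $\mathcal E$, Assumption 2.1(a) has the following consequences. Every index with $U_{ii}\le\alpha/3$ has $Q_{ii}\le h$, so (5) holds. Every large pair is high, every low pair is small, and every pair with $Q_{ij}<g$ is tiny. In particular, $t$ satisfies (i).

*Covering the linked sets.* A *pattern* is a deterministic construction of a set $W$ of at most $20t$ indices from a singleton, by moves of two kinds:

- add one new index, and mark as "small" one pair joining it to an index already present;
- add two new indices, and mark their pair as "tiny".

The pattern *occurs* if each marked pair has the indicated property. The marked pairs are distinct, lie in $W$, and number fewer than $20t$. The probabilities associated with all possible next moves sum to at most $20tnp+n^2(p/n)\le ts$. Hence

$$\sum_{\text{patterns}}P(\text{the pattern occurs})\le n(ts)^{20t}=nt^{60t}.\tag{11}$$

On $\mathcal E$, every linked set of at most $10t$ indices is contained in the set $W$ of an occurring pattern. To see this, follow its construction, skipping indices already in $W$. An index joined by a low pair is added by a move of the first kind. An index of $X$ has a partner in a tiny pair. We use the first kind of move if that partner is present, and the second kind otherwise.

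*Excluding holes.* Fix a pattern and disjoint $t$-sets $I,J\subseteq W$. There are at most $3^{20t}$ choices of $I,J$. At least $t^2-20t$ pairs between them are unmarked. These are large independently with probability $1/3$, independently of whether the pattern occurs.

If $\mathcal E$ holds and $I,J$ form a hole, fewer than $t\ell$ of these pairs are large. For large $t$ this is at most half the mean, and so has probability at most $e^{-(t^2-20t)/24}\le e^{-s/30}$. By (11),

$$P(\mathcal E\text{ holds and }t\text{ is not admissible})\le nt^{O(t)}e^{-s/30}.\tag{12}$$

*Counting the sets $D$.* Fix a pattern and a sequence $\sigma$ of distinct elements of $W$. There are $t^{O(t)}$ such sequences. Put $w_j=0$ if $j\in W$, or if $j$ forms no small pair with a term of $\sigma$. Otherwise put $w_j=2^{2-b(j)}$, where $b(j)$ counts the terms that form a large pair with $j$ before the first term that forms a small pair with $j$. Summing over the position of that first term gives

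$$Ew_j\le4p\sum_{i\ge0}\Big(\frac23+\frac13\cdot\frac12\Big)^i=24p=\frac sn.$$

The weights are independent. The product $\xi_B=\prod_{j\in B}w_j$ vanishes if $B$ meets $W$, and otherwise depends only on pairs between $B$ and $W$. So Lemma 2.3 applies.

The resulting sum $Z$ involves only sets disjoint from $W$ and does not depend on $U_W$. It is therefore independent of the occurrence of the pattern. By (11), outside an event of probability $nt^{O(t)}e^{-s}$, we have $Z\le e^{\psi(s)}$ for all occurring patterns and all their sequences.

On $\mathcal E$ we have $b(j)\le a_\sigma(j)$ for $j\in N(\sigma)\setminus W$. Also, every $D\in\mathcal D_\sigma$ satisfies $\prod_{j\in D}2^{2-a_\sigma(j)}\ge2^{-20t}$. Splitting $D$ into $D\cap W$ and $D\setminus W$, we obtain

$$|\mathcal D_\sigma|\le2^{20t}\,5^{|W|}Z\le10^{20t}e^{\psi(s)}\tag{13}$$

for every ordering $\sigma$ of a linked set of at most $10t$ indices.

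*Counting the sets $B$.* Take a spanning forest of the graph of tiny pairs, discard isolated vertices, and properly color the rest with two colors. Let $X_1,X_2$ be the color classes. Every index of $X_i$ forms a tiny pair with an index outside $X_i$, and $X\subseteq X_1\cup X_2$ on $\mathcal E$.

Let $w$ be the indicator vector of $X_i$. Let $\xi_B$ indicate that every index of $B$ forms a tiny pair with an index outside $B$. Then $\xi_B\ge\prod_{j\in B}w_j$, the variable $\xi_B$ is independent of $U_B$, and $E\xi_B\le p^{|B|}$. Apply Lemma 2.3 for $i=1,2$. On $\mathcal E$, and outside an event of probability $2e^{-s}$, the set $X$ has at most $e^{2\psi(s)}$ convex subsets.

*Conclusion.* For large $K$, the exceptional events above have total probability at most $e^{-cs}$. Outside them, Step 2 stops at a value $t'\le t$. The families used in Step 3 for $t'$ are contained in those for $t$. The operation counts given before Theorem 4.1, together with (13) and the bound for $X$, now yield (10). □

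*Proof of Theorem 4.1* Correctness was shown above. Put $\Lambda=\log(ny)$. By Lemma 2.3, $Ct\log t+3\psi(t^2)=o(t^2)$.

Given $r$, take $t=\lceil\sqrt{K'\Lambda}\rceil$, where $K'=\max(K,(r+1)/c)$ with the constants of Lemma 4.2. For $y$ above a threshold independent of $n$, we have $t^{Ct}e^{3\psi(t^2)}\le ny$. Thus

$$P\big(\operatorname{time}(Q)>(C+y)n^2\big)\le y^{-r-1},$$

and integration gives (8).

In (M1) and (M2), $Ct\log t+3\psi(t^2)=O(t^2/\log t)$ with an absolute constant. We may therefore take $t=\lfloor\sqrt{c'\Lambda\log\Lambda}\rfloor$ with a small absolute constant $c'$. This proves (9) for all $y$ above an absolute threshold. Enlarging $C$ extends it to $y\ge3$. □

The order $n^2$ cannot be improved. An algorithm that always returns the optimal value must read every off-diagonal entry, since an unread entry could be arbitrarily negative. For rational data, Gaussian elimination keeps all numbers of polynomial length [12], so the bit complexity of Algorithm A is at most $\operatorname{time}(Q)$ times a polynomial in the input length.

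The same bounds hold for deciding whether $Q$ is copositive, which amounts to testing $\lambda\ge0$. They also hold for (1) with an additional constraint $\|x\|_0\le k$, for any $k\ge2$. Indeed, Proposition 3.1 compares $x^*$ only with vertices, midpoints of edges, and points supported on $S$. It thus remains valid, and it suffices to discard sets of more than $k$ indices in Step 5.

Finally, the exponent in (9) has the right order. The exponential time hypothesis [14] asserts that, for some $\delta>0$, no deterministic algorithm solves 3-SAT on $n$ variables in time $O(2^{\delta n})$.

**Theorem 4.3** *Assume the exponential time hypothesis. There is a constant $c_0$ for which the following is impossible: a deterministic Turing machine solves (1) for all 0–1 matrices and, for some polynomial $\Pi$, its running time exceeds $\Pi(n)y$ with probability at most $y^{-c_0\log\log y}$, for all $n\ge2$, all $y\ge3$, and all i.i.d. laws on $\{0,1\}$.*

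The proof is in the Appendix.

## 5 Random polynomials of higher degree

Fix $d\ge2$ and consider

$$\min\Big\{f(x)=\sum_{i_1,\dots,i_d}Q_{i_1\dots i_d}\,x_{i_1}\cdots x_{i_d}:\ \mathbf 1^Tx=1,\ x\ge0\Big\}.\tag{14}$$

The symmetric tensor $Q$ has one coefficient $Q_\gamma$ for each multiset $\gamma$ of $d$ indices. We say that $Q$ is *in random order* if there are independent uniform variables $U_\gamma$ such that $U_\gamma\le U_{\gamma'}$ implies $Q_\gamma\le Q_{\gamma'}$. This includes i.i.d. coefficients with any law. We keep the notation $x^*,S,\lambda$, and put $m=\min_iQ_{i\dots i}$. Implied constants in this section may depend on $d$.

**Theorem 5.1** *For each fixed $d$ there is a deterministic algorithm that computes the optimal value and a solution of (14), as real algebraic numbers, for every rational $Q$. For each $\rho>0$ there is $C=C(d,\rho)$ with the following property. If $Q$ is rational and in random order, then with probability at least $1-n^{-\rho}$ the algorithm uses at most $C(n\tau)^C$ bit operations, where $\tau$ is the largest bit length of a coefficient.*

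Connectivity is no longer useful, since an index typically lies in about $n^{d-2}$ coefficients below $m$. We instead apply the balance argument to each row of the tensor, with a threshold adapted to that row.

A *line* is a multiset $L$ of $d-1$ indices. Its entries are $Q_{Lk}$, $k\in[n]$. A multiset $\gamma$ of size $d$ is *simple* if its indices are distinct. Its *companions* are the $b=\binom{2d-1}d-1$ other multisets of size $d$ that use only indices of $\gamma$. None of them is simple. Let $\widehat Q_\gamma$ be the largest coefficient of a companion, and define

$$g_L=\min_kQ_{Lk},\qquad h_L=\min\{\widehat Q_\gamma:\gamma\text{ simple},\ Q_\gamma\le g_L\},$$

with $\min\emptyset=\infty$. Put $\kappa=d!/d^d$, $\varepsilon=\kappa/(2d)$ and $a=4db+1$. Fix an integer $r>a$, depending only on $d$, such that

$$\eta:=r^a(1+\varepsilon)^{a-r}\le\frac1{8dr}.$$

Let $T$ be a set of $r$ indices. A line $L$ is *$T$-thin* if $Q_{Lk}<h_L$ for at least $a$ indices $k\in T$. Let $V(T)$ consist of the indices $j$ for which at least one of the following holds:

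- $Q_{j\beta}<m$ for some multiset $\beta$ of $d-1$ elements of $T$;
- $j$ belongs to a $T$-thin line.

Let $N$ be the maximum of $r$ and all the numbers $|V(T)|$. These objects can be computed with $n^{O(1)}$ comparisons.

**Lemma 5.2** *Let $Q$ be arbitrary and suppose $|S|>r$. Let $T$ consist of the first $r$ indices of $S$ in the size-biased order. Then $P(j\notin V(T))\le1/(4r)$ for every $j\in S$.*

*Proof* Write $x=x^*$ and $M_\gamma=Q_\gamma-\lambda$, and let $M^+,M^-\ge0$ be the positive and negative parts of $M$. Since $|S|>1$, we have $\lambda<m$. For a tuple $\beta$, let $x^\beta$ be the product of the corresponding components. The first-order conditions and Euler's identity give

$$\sum_{\beta\in S^{d-1}}x^\beta M^-_{j\beta}=\sum_{\beta\in S^{d-1}}x^\beta M^+_{j\beta}=:\nu.\tag{15}$$

The term $\beta=(j,\dots,j)$ shows that $\nu>0$.

Call a line $L$ *open* if

$$\sum_{k\in S\setminus T}x_kM^-_{Lk}>\frac1{2d}\sum_{k\in S}x_kM^+_{Lk}.\tag{16}$$

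We claim that a fixed line is open and not $T$-thin with probability at most $\eta$.

Put $L^-=\{k\in S:M_{Lk}<0\}$ and $L^+=\{k\in S:Q_{Lk}\ge h_L\}$. We may assume $\mu=\lambda-g_L>0$, since otherwise $L$ is never open. If $h_L$ is finite, evaluate $f$ at the uniform vector on a simple $\gamma$ attaining it. This gives $\lambda\le\kappa g_L+(1-\kappa)h_L$, and hence $h_L-\lambda\ge\kappa\mu$. Thus $M_{Lk}\ge\kappa\mu$ on $L^+$ and $M_{Lk}\ge-\mu$ on $L^-$. In particular these two sets are disjoint, and (16) implies

$$x(L^-\setminus T)>\varepsilon\,x(L^+).$$

If this inequality holds after $r$ draws, it holds before each of them, with $T$ replaced by the indices drawn so far. While it holds, the next draw falls in $L^+$ with conditional probability at most $1/(1+\varepsilon)$. If $L$ is not $T$-thin, at least $r-a$ draws fall in $L^+$. A union bound over their positions proves the claim.

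Suppose now that $j\notin V(T)$. Every $\beta$ with $M_{j\beta}<0$ then has a coordinate outside $T$. By symmetry,

$$\nu\le(d-1)\sum_{\omega\in S^{d-2}}x^\omega\sum_{k\in S\setminus T}x_kM^-_{j\omega k}.$$

By (15), the lines $j\omega$ that are not open contribute at most $\nu/2$ to the right-hand side. Also, none of the lines $j\omega$ is $T$-thin. Therefore

$$\sum_{\omega:\ j\omega\text{ open and not }T\text{-thin}}x^\omega\sum_{k\in S}x_kM^-_{j\omega k}\ge\frac\nu{2d}.$$

By the claim and (15), the left-hand side has expectation at most $\eta\nu$. Markov's inequality gives $P(j\notin V(T))\le2d\eta\le1/(4r)$. □

**Proposition 5.3** *For every $Q$, one can construct in $n^{O(1)}2^{O(N)}$ steps a list of sets, each of size at most $2N$, that contains $S$. The coefficients are accessed only through comparisons.*

*Proof* Put all sets of at most $r$ indices in the list, and suppose $|S|>r$. Let $T_0$ and $T$ be independent copies of the random set of Lemma 5.2. Then $P(T\not\subseteq V(T_0))\le1/4$. Fix a value of $T_0$ for which $P(T\subseteq V(T_0))\ge3/4$.

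For any nonempty $R\subseteq S$, Markov's inequality shows that $V(T)$ misses more than half of $R$ with probability at most $1/(2r)$. Hence some $T\subseteq V(T_0)$ has $|R\cap V(T)|\ge|R|/2$. Taking $R=S$ gives $|S|\le2N$. Applying the same fact repeatedly to the uncovered part of $S$ gives

$$S=S_1\cup\dots\cup S_k,\qquad S_i\subseteq V(T_i),\quad T_i\subseteq V(T_0),\quad|S_i|\le2^{2-i}N,$$

with $k\le2+\log_2N$.

List all unions of this form that have at most $2N$ elements. There are at most $n^r$ choices of $T_0$ and $N^{O(\log N)}$ choices of $T_1,\dots,T_k$. An $N$-set has at most $(e/\theta)^{\theta N}$ subsets of size at most $\theta N$ when $0<\theta\le1$. The number of choices of the $S_i$ is thus at most

$$2^N\prod_{i\ge0}(e2^i)^{2^{-i}N}=2^{O(N)}.\qquad\square$$

**Lemma 5.4** *If $Q$ is in random order, then for every $\rho>0$ there is $C=C(d,\rho)$ such that $P(N>C\log n)\le n^{-\rho}$.*

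*Proof* Put $s=(\rho+r+d+1)\log n$. Since $N\le\max(r,n)$, we may assume that $n$ is large.

*Coefficients below $m$.* Outside an event of probability $e^{-s}$, some $U_{i\dots i}$ is at most $s/n$. Then $Q_\gamma<m$ implies $U_\gamma<s/n$. Outside an event of probability $n^{d-1}(e/8)^{8s}$, no line has more than $8s$ such entries. So, for every $T$, at most $8r^{d-1}s$ indices enter $V(T)$ by the first rule.

*The thresholds $h_L$.* Let $z\le\sqrt n$ be a positive integer and let $\theta\in(0,1]$. We claim that, for some $c_d>0$, with probability at least $1-\exp(-c_dz\theta^b)$ there is a simple $\gamma$ with $U_\gamma\le z/n^d$ whose companions $\gamma'$ all have $U_{\gamma'}\le\theta$.

Choose $z$ disjoint blocks of at least $n/(4z)$ indices in the first half of $[n]$. For each block in turn, look for a simple $\gamma$ with $U_\gamma\le z/n^d$ that consists of one index of the block and $d-1$ unused indices of the second half. At least $n/3$ such indices remain unused. There are thus $\Omega(n^d/z)$ candidates, none examined before, and one is found with conditional probability at least a constant $c_d$. Select one such $\gamma$ and declare its indices used. Its companions have not been examined either, and they all satisfy the bound with probability $\theta^b$. This proves the claim.

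Put $C_1=2/c_d$ and

$$\theta(u)=\min\Big\{1,\Big(\frac{C_1s}{\min(n^du,\sqrt n)}\Big)^{1/b}\Big\}.$$

Apply the claim to every power of two $z\in[C_1s/2,\sqrt n]$, with $\theta^b=C_1s/(2z)$. All these applications succeed outside an event of probability $ne^{-s}$. Given $u$ with $\theta(u)<1$, choose $z$ with $z\le\min(n^du,\sqrt n)<2z$. We obtain a simple $\gamma$ with $U_\gamma\le u$ whose companions all have $U_{\gamma'}\le\theta(u)$.

Consequently, if $k_0$ minimizes $U_{Lk}$ on a line $L$, then

$$Q_{Lk}<h_L\quad\Longrightarrow\quad U_{Lk}\le\theta(U_{Lk_0}).\tag{17}$$

*Counting thin lines.* Fix $T$. Consider triples $(L,k_0,J)$ with $k_0\in[n]$, $J\subseteq T\setminus\{k_0\}$ and $|J|=a-1$. Call a triple *valid* if $U_{Lk}\le\theta(U_{Lk_0})$ for all $k\in J$. By (17), every $T$-thin line has a valid triple. Since $a-1=4db$,

$$\int_0^1\theta(u)^{a-1}\,du\le\int_0^\infty\min\Big\{1,\Big(\frac{C_1s}{n^du}\Big)^2\Big\}du+\Big(\frac{C_1s}{\sqrt n}\Big)^{4d}\le\frac{3C_1s}{n^d}.$$

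There are at most $n^dr^a$ triples. Their probabilities of being valid therefore sum to at most $C_2s$, for some $C_2=C_2(d)\ge1$.

A triple involves $a$ of the variables $U_\gamma$, and each variable lies on at most $d$ lines. From $adk$ thin lines we can therefore choose greedily $k$ valid triples with disjoint sets of variables. Such triples are valid independently. As in the disjointness lemma of Erdős and Tetali [13], the probability that $k$ of them exist is at most $(C_2s)^k/k!$. For $k=\lceil8C_2s\rceil$ this is at most $e^{-s}$.

A union bound over $T$ now shows that $N=O(s)$ outside an event of total probability $O(n^{r+d}e^{-s})\le n^{-\rho}$. □

*Proof of Theorem 5.1* Construct the list of Proposition 5.3 and minimize $f$ on each corresponding face. On a face with $k$ vertices, the substitution $x_i=y_i^2$ gives a polynomial of degree $2d$ on the unit sphere in $\mathbb R^k$. For fixed $d$, its minimum and a minimizer can be computed exactly with $\tau^{O(1)}2^{O(k)}$ bit operations [1, Chap. 14]. Two such minima can be compared within the same bound. Since $k\le2N$, the total cost is $(n\tau)^{O(1)}2^{O(N)}$, and Lemma 5.4 completes the proof. □

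The proof also shows that, for real coefficients in random order, $|S|=O(\log n)$ with probability at least $1-n^{-\rho}$, with a constant depending on $d$ and $\rho$.

## 6 Conclusions

For i.i.d. entries with any distribution, the expected cost of solving an StQP exactly is within a constant factor of the cost of reading it. The reason is combinatorial: for most rankings of the entries, every matrix with that ranking is easy. The constants in our analysis are large, and we make no claim about the practical speed of Algorithm A.

Several questions remain. First, Theorem 5.1 bounds the running time with high probability only. We do not know whether expected polynomial time is possible for all distributions when $d\ge3$.

Second, it would be useful to know how far the condition $G\ge\alpha F$ can be weakened. Removing it would require a new algorithm for a well-known problem. Indeed, if the diagonal entries equal $1$ and the others are uniform on $\{0,1\}$, then (1) is the maximum independent set problem in a uniformly random graph.

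Third, the knapsack theorem of Beier and Vöcking [2] allows part of the data to be fixed arbitrarily. A natural counterpart is to minimize $x^TQx+v^Tx$ over the simplex, with $Q$ i.i.d. and $v$ an arbitrary vector chosen in advance.

## Appendix

We prove Theorem 4.3. Under the exponential time hypothesis there is $\delta>0$ such that no deterministic algorithm computes the independence number of all $n$-vertex graphs of maximum degree three in time $O(2^{\delta n})$ [14,15]. Put $c_0=9/\delta$, and suppose that a machine as in the theorem exists.

Given such a graph, let $Q_0$ be the sum of its adjacency matrix and the identity. By the Motzkin–Straus theorem [17], the optimal value of (1) for $Q_0$ is the reciprocal of the independence number.

The matrix $Q_0$ has at most $5n/2$ ones on or above the diagonal. Let the upper triangular entries of $Q$ be i.i.d., equal to $1$ with probability $1/n$ and to $0$ otherwise. For large $n$,

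$$P(Q=Q_0)\ge n^{-5n/2}(1-1/n)^{n(n+1)/2}\ge n^{-3n}.$$

On the other hand, for $y=2^{\delta n/2}$ and large $n$,

$$y^{-c_0\log\log y}=\exp\Big(-\big(\tfrac92\log2+o(1)\big)\,n\log n\Big)<n^{-3n}.$$

So $Q_0$ cannot belong to the set of inputs on which the running time exceeds $\Pi(n)y$. The machine therefore computes the independence number of every sufficiently large graph of maximum degree three within $\Pi(n)2^{\delta n/2}$ steps. This contradicts the choice of $\delta$. □

## References

1. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
2. Beier, R., Vöcking, B.: Random knapsack in expected polynomial time. In: Proc. 35th ACM Symposium on Theory of Computing, pp. 232–241 (2003)
3. Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L., Tarjan, R.E.: Time bounds for selection. J. Comput. Syst. Sci. **7**, 448–461 (1973)
4. Bomze, I.M.: On standard quadratic optimization problems. J. Global Optim. **13**, 369–387 (1998)
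5. Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Global Optim. **24**, 163–185 (2002)
6. Chen, X.: Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456 (2026)
7. Chen, X., Peng, J.: New analysis on sparse solutions to random standard quadratic optimization problems and extensions. Math. Oper. Res. **40**, 725–738 (2015)
8. Chen, X., Peng, J., Zhang, S.: Sparse solutions to random standard quadratic optimization problems. Math. Program. **141**, 273–293 (2013)
9. Chen, X., Pittel, B.: On sparsity of the solution to a random quadratic optimization problem. Math. Program. **186**, 309–336 (2021)
10. de Klerk, E., Laurent, M., Parrilo, P.A.: A PTAS for the minimization of polynomials of fixed degree over the simplex. Theor. Comput. Sci. **361**, 210–225 (2006)
11. de Klerk, E., Laurent, M., Sun, Z.: An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. Math. Program. **151**, 433–457 (2015)
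12. Edmonds, J.: Systems of distinct representatives and linear algebra. J. Res. Natl. Bur. Stand. **71B**, 241–245 (1967)
13. Erdős, P., Tetali, P.: Representations of integers as the sum of $k$ terms. Random Struct. Algorithms **1**, 245–261 (1990)
14. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
15. Johnson, D.S., Szegedy, M.: What are the least tractable instances of max independent set? In: Proc. 10th ACM-SIAM Symposium on Discrete Algorithms, pp. 927–928 (1999)
16. Kingman, J.F.C.: Typical polymorphisms maintained by selection at a single locus. J. Appl. Probab. **25A**, 113–125 (1988)
17. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Can. J. Math. **17**, 533–540 (1965)
18. Pittel, B.: On random quadratic forms: supports of potential local maxima. arXiv:1708.03255 (2017)
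19. Scozzari, A., Tardella, F.: A clique algorithm for standard quadratic programming. Discrete Appl. Math. **156**, 2439–2448 (2008)
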